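\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\let\leq\leqslant
\let\geq\geqslant

\title{Reconstructing sparse random graphs from random distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we are told the distances between $q$ uniformly random pairs of vertices of a hidden graph $G\sim G(n,p)$. We study how large $q$ must be to recover $G$, when $p\geq 2000\log n/n$ and the expected degree $\Delta$ is at most $\exp((\log n)^{o(1)})$.

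Let $\alpha$ be the fractional part of $\log_\Delta n$. Unless $\alpha$ lies in a window of width $o(1)$ at $0$ or $1$, we prove an all-or-nothing threshold at
\[
q^*=\frac{\Delta^{1+\alpha}\,n\log n}{2\alpha\log\Delta}.
\]
From $(1+\varepsilon)q^*$ random distances, an exhaustive search recovers $G$ exactly with high probability. From $(1-\varepsilon)q^*$, no method recovers a positive fraction of its edges. Moreover, no choice of $(1-\varepsilon)q^*$ pairs made in advance recovers $G$ with high probability. So outside the windows the non-adaptive query complexity is $(1+o(1))q^*$, and random pairs attain it. Inside the windows we show that $o(\Delta^2n\log n)$ random pairs suffice.
\end{abstract}

\section{Introduction}

How many distances does one need to know in order to draw the map of a network? The usual algorithms for this problem choose a few landmarks and measure the distance from each of them to many other nodes. An observer of ordinary traffic has no such choice, and only learns the distances between the pairs of nodes that happen to communicate. We show that in a sparse random graph, for most densities, an observer of uniformly random pairs does asymptotically as well as the best set of measurements planned in advance.

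\paragraph{Distance reconstruction setup}
A graph $G=(V,E)$ has a known set of $n$ vertices and unknown edges. A query is a pair of vertices, and its answer is their distance in $G$. An algorithm is \emph{non-adaptive} if it chooses all its queries before seeing any answer. Only queries are counted, not running time. For connected graphs of bounded degree, Kannan, Mathieu and Zhou \cite{KMZ} gave an adaptive algorithm with $\tilde O(n^{3/2})$ queries, which Buraczewski and Gawrychowski \cite{BG} recently improved to $n^{4/3+o(1)}$.

In this paper, $q$ \emph{random pairs} are $q$ independent, uniformly chosen ordered pairs of distinct vertices. Reconstruction from random distances has been studied for points on a line \cite{BT,GIMPS}.

\paragraph{Reconstruction of random graphs}
Mathieu and Zhou \cite{MZ} reconstructed random regular graphs of constant degree with $O(n\log^2n)$ queries. Krivelevich and Zhukovskii \cite{KZ} determined the adaptive and non-adaptive complexities of $G(n,p)$ up to constant factors when the diameter is bounded, outside windows around the densities at which it changes. Bastide \cite{Bas} reached $p\geq 2000\log n/n$, with an adaptive algorithm using $O(\Delta^2n\log n)$ queries in expectation, where $\Delta=(n-1)p$. He compared this with the counting bound $\Omega(\Delta n\log n/\log\log n)$ of \cite{KMZ}.

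These algorithms for random graphs all rule out a non-edge $uv$ by finding what Bastide calls a \emph{witness}: a vertex $s$ with $|d(s,u)-d(s,v)|\geq2$. Random pairs rarely supply one. With $o(n^{3/2})$ of them, most pairs $u,v$ have no vertex that is sampled with both.

\paragraph{Our contribution}
Throughout, logarithms are natural, $G\sim G(n,p)$, and
\begin{equation}\label{eq:range}
p\geq \frac{2000\log n}{n},\qquad \log\Delta=(\log n)^{o(1)}.
\end{equation}
This covers all polylogarithmic degrees in Bastide's range. Let $\ell=\ell(n)$ be an integer such that $\lambda:=\Delta^\ell/n$ satisfies
\begin{equation}\label{eq:lambda}
\frac1{\Delta\log\Delta}\leq\lambda=o(1).
\end{equation}
Such an integer always exists, and about a fraction $\lambda$ of all pairs are at distance at most $\ell$. Put
\[
H=\tfrac12\Delta n\log n,\qquad h=\lambda\log(1/\lambda),\qquad q^*=H/h.
\]
Our lower bounds on the number of queries also need
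\begin{equation}\label{eq:window}
\lambda\geq\frac{4\log\Delta}{\Delta}.
\end{equation}
If \eqref{eq:lambda} and \eqref{eq:window} both hold, then $\lambda=\Delta^{-\alpha}$, where $\alpha$ is the fractional part of $\log_\Delta n$. The two conditions say that $\alpha\log\Delta\to\infty$ and $\Delta^{1-\alpha}\geq4\log\Delta$, so they only exclude windows of width $o(1)$ at $\alpha=0$ and $\alpha=1$. In this case $H$ is asymptotically the entropy of $G$, and $h$ that of one distance.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range} and \eqref{eq:lambda}, and fix $\varepsilon\in(0,1)$. Suppose that we are given the distances of $q$ random pairs.
\begin{enumerate}[(i)]
\item If $q\geq(1+\varepsilon)q^*$, then there is an algorithm that outputs $G$ w.h.p.\footnote{With probability tending to $1$, over both the graph and the pairs.} It only uses which of the distances are at most $\ell$.
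\item If \eqref{eq:window} holds and $q\leq(1-\varepsilon)q^*$, then every algorithm that outputs at most $\Delta n$ pairs finds only $o(\Delta n)$ edges of $G$ in expectation.
\end{enumerate}
\end{theorem}

No other non-adaptive choice of pairs does better.

\begin{corollary}\label{cor:nonadaptive}
Assume \eqref{eq:range}, \eqref{eq:lambda} and \eqref{eq:window}. The number of queries that a non-adaptive algorithm needs in order to output $G$ w.h.p.\ is $(1+o(1))q^*$.
\end{corollary}

Thus the exponent of $\Delta$ in the non-adaptive complexity sweeps the interval from $1$ to $2$ as $n$ varies. A similar zigzag is known for the metric dimension \cite{BMP,DHM}. For comparison, the non-adaptive upper bound of \cite{KZ}, which extends to $\Delta\gg\log^2n$ as reported in \cite{Bas}, reads $O(\Delta n\log n/\lambda)$ in our notation.

The algorithms of \cite{Bas,KZ} also certify their output. We can do so with one further round.

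\begin{corollary}\label{cor:certify}
Assume \eqref{eq:range} and \eqref{eq:lambda}. There is an algorithm that always outputs $G$, and that w.h.p.\ uses $(1+o(1))q^*$ queries in two rounds. For every $p$ satisfying \eqref{eq:range}, one can choose $\ell$ so that $q^*\leq\Delta^2n\log n/\sqrt{\log\Delta}$.
\end{corollary}

Our proof also shows that the metric admits no useful lossy compression, however the compressed form is obtained.

\begin{corollary}\label{cor:compress}
Assume \eqref{eq:range} and \eqref{eq:lambda}, and fix $\varepsilon>0$. Let $f$ be a function of $G$ taking at most $e^{(1-\varepsilon)H}$ values. Any list of $O(\lambda n^2)$ pairs computed from $f(G)$ contains only $o(\lambda n^2)$ pairs at distance at most $\ell$, in expectation.
\end{corollary}

We do not prove that $q^*$ is a lower bound for adaptive algorithms, and we do not locate the threshold inside the windows. Our algorithm takes exponential time.

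\medskip
The main step is a rigidity statement, Lemma~\ref{lem:main}. Two independent random graphs share about $\lambda^2n^2$ pairs at distance at most $\ell$. We show that for any fixed $\delta>0$, only $e^{o(H)}$ of the $e^{(1+o(1))H}$ typical graphs share $\lambda^{2-\delta}n^2$ such pairs with $G$. We also count the graphs that share nearly all of them. Both counts rest on bounds for the distance profile of a vertex with respect to several others. Bastide \cite{Bas} suggested studying such profiles for two vertices, and our Lemma~\ref{lem:witness} is a variant of his witness lemma.

Some ingredients are known. The entropy of a distance was used in \cite{DHM} to bound the metric dimension. All-or-nothing transitions, and their proof through a second sample from the posterior distribution, are familiar in statistics \cite{RXZ,NZ}. Our bound on walks avoiding a set of edges follows the spectral argument of \cite{AKS}, and property (T5) below is a form of the robust asymmetry of random graphs \cite{KSV}.

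\section{Preliminaries}

We write $N^j(v)$ and $B^j(v)$ for the sets of vertices at distance exactly $j$ and at most $j$ from $v$, and use the same notation for sets of vertices. A prime refers to a second graph $G'=(V,E')$, as in $d'$ and $B'^j$. Two vertices are \emph{close} if their distance is at most $\ell$. Unless stated otherwise, this refers to $G$. Let $\R(G)$ be the set of ordered close pairs of distinct vertices.

We always take $n$ large. Asymptotic notation is uniform over graphs and vertices. Set
\[
\Lambda=\lceil\log\Delta\rceil,\qquad L=\Lambda^2,\qquad M=\Lambda^{13},\qquad t=10M^2,\qquad a=M^3.
\]
Every fixed power of $\Lambda$ is $(\log n)^{o(1)}$, and hence is both $\Delta^{o(1)}$ and $o(\ell)$. Also $\lambda\geq3\Delta^{-2}$, so $\log(1/\lambda)\leq2\Lambda$.

A set $F\subseteq V$ is \emph{closed} if no path of length between $2$ and $4a$ has both ends in $F$ and all internal vertices outside $F$. For $v\in F$, let $d^F(v,y)$ be the length of a shortest path from $v$ to $y$ that avoids $F\setminus\{v\}$.

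\subsection{The algorithm}

Let $\eta=\eta(n)$ tend to $0$ sufficiently slowly, and let $C_0$ be a large constant.

\begin{definition}
A graph on $V$ is \emph{typical} if it has the following properties.
\begin{enumerate}[(T1)]
\item It has $(1\pm\eta)\Delta n/2$ edges and $(1\pm\eta)\lambda n^2$ ordered close pairs. Its degrees lie in $[0.9\Delta,1.1\Delta]$, and $0.8\Delta^j\leq|N^j(v)|\leq|B^j(v)|\leq1.2\Delta^j$ for all $v$ and $0\leq j\leq\ell$.
\item No subgraph on at most $M^6$ vertices has more edges than vertices.
\item Its adjacency matrix $A$ satisfies $\|A-pJ\|\leq C_0\sqrt\Delta$, where $J$ is the all-ones matrix.
\item For every closed set $F$ with $|F|\leq M^6$, every $I\subseteq F$ and all integers $0\leq j_v\leq\ell$,
\[
\big|\{y: d^F(v,y)\leq j_v\text{ for all }v\in I\}\big|\leq n\prod_{v\in I}\frac{2\Delta^{j_v}}n+n\Delta^{-a/4}.
\]
\item Let $\phi:V\to V$ be injective on $S=\{v:\phi(v)\neq v\}$. Then at most $\Delta|S|/2$ pairs $(b,x)\in S\times V$ with $x\neq b$ are such that $x\phi(b)$ and $b\phi(x)$ are both edges.
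\end{enumerate}
\end{definition}

A graph $G'$ \emph{agrees with the sample} if each sampled pair is close in $G'$ exactly when it is close in $G$. The algorithm outputs any typical graph that agrees with the sample. Our task is to show that w.h.p.\ $G$ is the only one.

\subsection{Tools}

Besides Chernoff's bound, we use two known results.

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $X$ be a function of $N$ independent variables that changes by at most $c$ when one of them changes. Then $\Pr(X\geq\Ex X+u)\leq\exp(-2u^2/(Nc^2))$ for all $u>0$.
\end{lemma}

\begin{lemma}[Lei and Rinaldo {\cite[Theorem 5.2]{LR}}]\label{lem:lr}
There is a constant $C$ such that, if $np\geq\log n$, the adjacency matrix of $G(n,p)$ satisfies $\|A-\Ex A\|\leq C\sqrt{np}$ with probability at least $1-1/n$.
\end{lemma}

\begin{lemma}\label{lem:typical}
$G\sim G(n,p)$ is typical with probability at least $1-n^{-1/2}$.
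\end{lemma}

\begin{proof}
(T1). The bounds on the degrees and on the number of edges follow from Chernoff's bound. Given the first $j$ steps of a breadth-first search from $v$, the size of $N^{j+1}(v)$ is binomial with parameters $n-|B^j(v)|$ and $1-(1-p)^{|N^j(v)|}$. So, inductively and with failure probability at most $n^{-4}$ at each step,
\[
|N^{j+1}(v)|=\Delta|N^j(v)|\Big(1+O\Big(\Delta^{j+1}/n+\sqrt{\log n/\Delta^{j+1}}\Big)\Big).
\]
The errors for $1\leq j<\ell$ add up to $O(\lambda+\Delta^{-1/2})$. Hence $|N^j(v)|=(1+o(1))\deg(v)\Delta^{j-1}$ for $1\leq j\leq\ell$, which gives the rest of (T1).

(T2) and (T3). The expected number of subgraphs with $s\leq M^6$ vertices and $s+1$ edges is at most $\sum_s n^s(s^2p)^{s+1}=n^{-1+o(1)}$. Property (T3) follows from Lemma~\ref{lem:lr}.

(T4). Fix $F$, $I$ and $(j_v)$. We bound the probability that (T1) holds, $F$ is closed and the inequality fails. We may assume that every $j_v$ exceeds $\ell-a$, since otherwise (T1) gives the inequality.

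Reveal $Z=B^a(F)$ by breadth-first search, and then reveal $G-Z$. The pairs between $N^a(F)$ and $V\setminus Z$ remain unrevealed. Partition $N^a(F)$ into sets $Z_v\subseteq N^a(v)$, for $v\in F$. By (T1) we may assume that $|Z_v|\leq1.2\Delta^a$, and that balls of radius $j\leq\ell$ in $G-Z$ have at most $1.2\Delta^j$ vertices.

Each $z\in N^a(F)$ keeps its first $\lfloor2\Delta\rfloor$ edges to $V\setminus Z$, or all of them if there are fewer. Under (T1) all edges are kept. Say that $y\notin Z$ is \emph{hit} if, for each $v\in I$, a kept edge joins $Z_v$ to the ball of radius $j_v-a-1$ around $y$ in $G-Z$. These events are independent for different $v$, so
\[
\Pr(y\text{ is hit})\leq\prod_{v\in I}1.44\,p\,\Delta^{j_v-1}\leq\prod_{v\in I}\frac{2\Delta^{j_v}}n.
\]
The number of hit vertices depends on at most $1.2M^6\Delta^a$ independent lists of kept edges. Changing one list changes it by at most $4\Delta\cdot1.2\Delta^{\ell-a-1}\leq5n\Delta^{-a}$. By Lemma~\ref{lem:mcd}, it exceeds its mean by $\frac12n\Delta^{-a/4}$ with probability at most $\exp(-\Delta^{a/2}/(60M^6))$. This allows a union bound over the $n^{O(M^6)}$ choices.

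The set $B^{\ell-2a}(F)$ contains $Z$ and has fewer than $\frac12n\Delta^{-a/4}$ vertices. So it remains to show that every other $y$ counted in (T4) is hit. For $v\in I$, take a path of length at most $j_v$ from $v$ to $y$ avoiding $F\setminus\{v\}$. Let $z$ be its last vertex in $Z$, reached after $r$ steps. Then $z\in N^a(F)$ and $r\geq a$. Also $r\leq3a$, because $\ell-2a<d(y,F)\leq\ell-r+a$. Suppose that $z\in Z_w$ with $w\neq v$. Continuing from $z$ along a shortest path to $w$ gives a walk from $v$ to $w$ of length at most $4a$, with all internal vertices outside $F$. This is impossible as $F$ is closed. So $z\in Z_v$, and the rest of the path shows that $y$ is hit.

(T5). Fix $\phi$ with $|S|=s\geq1$. To $(b,x)$ associate the two pairs $x\phi(b)$ and $b\phi(x)$. They differ because $b\notin\{x,\phi(b)\}$. As $\phi$ is at most two-to-one, any pair of vertices is associated with at most six choices of $(b,x)$. So if (T5) fails for $\phi$, we can greedily find $r=\lceil s\Delta/22\rceil$ choices whose $2r$ associated pairs are distinct edges. This has probability at most $\binom{sn}rp^{2r}\leq n^{-r/2}$. Now sum over $s$ and over the at most $n^{2s}$ maps.
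\end{proof}

For the rest of this section, $G$ is any typical graph.

\begin{lemma}\label{lem:tree}
\begin{enumerate}[(a)]
\item Every set of at most $t$ vertices lies in a closed set of at most $M^6$ vertices.
\item If $w\neq b$, then at most two neighbours of $b$ are within distance $4M$ of $w$ in $G-b$.
\item If $w\neq b$ and $1\leq i\leq M$, then at most $3\Delta^{i-1}$ vertices of $N^i(b)$ are within distance $3M$ of $w$ in $G-b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), repeatedly add a path that violates closedness. Each step adds one more edge than it adds vertices, so $t+1$ steps would contradict (T2). For (b), three such neighbours lie in a subtree of $G-b$ with at most $12M+1$ vertices, and adding $b$ contradicts (T2). Each vertex counted in (c) is within distance $i-1$ of a neighbour counted in (b).
\end{proof}

Let $F$ be closed with $|F|\leq M^6$, and fix a vertex $y$. For $x,v\in F$, say that $v$ \emph{serves} $x$ if $d(x,v)+d^F(v,y)\leq\ell$. On any path of length at most $\ell$ from $x$ to $y$, the last vertex in $F$ serves $x$.

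\begin{lemma}\label{lem:servers}
Let $x_1,\dots,x_s\in F$ with $s\leq t$. The number of $y$ for which they are served by $s$ distinct vertices is at most $n(3\lambda)^s+n\Delta^{-a/5}$.
\end{lemma}

\begin{proof}
Sum (T4) over the at most $|F|^s\leq\Delta^t$ choices of servers, and use $\sum_{v\in F}2\lambda\Delta^{-d(x,v)}\leq2\lambda(1+|F|/\Delta)\leq3\lambda$.
\end{proof}

\begin{lemma}\label{lem:witness}
Let $x,b\in V$ and $\ell-M\leq j\leq\ell$. For all but $o(\Delta^j)$ vertices $y\in B^j(b)$, we have $d(b,y)=j$ and every path of length at most $\ell$ from $x$ to $y$ passes through $b$. In particular, if $d(x,b)>\ell-j$, then $x$ is close to only $o(\Delta^j)$ vertices of $B^j(b)$.
\end{lemma}

\begin{proof}
Take a closed set $F\supseteq\{x,b\}$ from Lemma~\ref{lem:tree}, and discard the $o(\Delta^j)$ vertices of $B^{j-1}(F)$. Every remaining $y\in B^j(b)$ has $d(b,y)=d^F(b,y)=j$. If a path of length at most $\ell$ from $x$ to $y$ avoids $b$, then some $v\neq b$ serves $x$. By (T4) with $I=\{b,v\}$, summed over $v$, this happens for at most $6\lambda\Delta^j+M^6n\Delta^{-a/4}=o(\Delta^j)$ vertices $y$.
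\end{proof}

The next two lemmas describe the vertices that are close to an unusually large part of a set $Y$. The set $Y$ is arbitrary, and will later be a ball of another graph.

\begin{lemma}\label{lem:anchors}
Let $|Y|\geq\Delta^{\ell-M}/2$ and $20\lambda\leq\theta\leq1$. Suppose that each vertex of a set $X$ is close to at least $\theta|Y|$ vertices of $Y$. Then $X\subseteq B^{4a}(\Phi)$ for some $\Phi\subseteq X$ with $|\Phi|\leq3t/\theta$.
\end{lemma}

\begin{proof}
Let $\Phi\subseteq X$ be maximal with pairwise distances greater than $4a$. Suppose that it contains $s=\lceil2t/\theta\rceil$ vertices. On average, a vertex of $Y$ is close to at least $\theta s\geq2t$ of them. By convexity, there is a set $F$ of $t$ of them such that the number of vertices close to all of $F$ is at least
\[
|Y|\binom{\theta s}t\Big/\binom st\geq n\Delta^{-M-2}(\theta/2)^t.
\]
The set $F$ is closed, and for $y\notin B^{\ell-4a}(F)$ a member of $F$ can only be served by itself. By Lemma~\ref{lem:servers}, the same number is at most $n(3\lambda)^t+2n\Delta^{-a/5}$. Hence
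\[
\Delta^{-M-2}\leq(6\lambda/\theta)^t+2(2/\theta)^t\Delta^{-a/5}\leq e^{-t}+2\Delta^{2t-a/5},
\]
which is false for our parameters.
\end{proof}

\begin{lemma}\label{lem:centre}
Let $1\leq i\leq M$, and let $X$ be a set of $t$ vertices at pairwise distance at least $2i-1$. A \emph{centre} of $X$ is a vertex within distance $i$ of at least $0.6t$ members of $X$.
\begin{enumerate}[(a)]
\item $X$ has at most one centre.
\item Suppose that $|Y|\geq\Delta^{\ell-i}/2$, and that each member of $X$ is close to at least $0.99|Y|$ vertices of $Y$. Then $X$ has a centre $c$, and $|Y\cap B^{\ell-i}(c)|\geq0.95|Y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $c\neq c'$ are centres, then at least $0.2t$ members are within distance $i$ of both. Choose shortest paths from $c$ and from $c'$ to each of these. Two paths from the same centre meet only there, as otherwise their ends would be within distance $2i-2$. So there are three members whose paths from $c'$ avoid $c$. Their paths from $c$ start with three distinct neighbours of $c$, all within distance $2i$ of $c'$ in $G-c$. This contradicts Lemma~\ref{lem:tree}(b).

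(b) Take a closed set $F\supseteq X$ from Lemma~\ref{lem:tree}. By Markov's inequality, at least $0.96|Y|$ vertices $y\in Y$ are close to at least $3t/4$ members. From these, discard $y$ in the following cases.
\begin{itemize}
\item $y\in B^{\ell-i-1}(F)$. There are at most $1.2M^6\Delta^{\ell-i-1}$ such vertices.
\item $d^F(v,y)\leq\ell-i$ for two different $v\in F$. By (T4) there are at most $M^{12}(4\Delta^{\ell-i-1}+n\Delta^{-a/4})$ such vertices.
\item Some $t/10$ members are served by distinct vertices. By Lemma~\ref{lem:servers} there are at most $2^tn((3\lambda)^{t/10}+\Delta^{-a/5})$ such vertices.
\end{itemize}
Each bound is $o(|Y|)$. For the last one, use $2^t(3\lambda)^{t/10}\leq e^{-t}$.

Consider a remaining $y$. A vertex $v$ that serves two members is at distance at least $i$ from one of them, so $d^F(v,y)\leq\ell-i$. There is at most one such $v$. The members close to $y$ that it does not serve have distinct servers, so there are fewer than $t/10$ of them. Thus $v$ exists and serves at least $0.65t$ members. As $d(v,y)\geq\ell-i$, they are all within distance $i$ of $v$. So $v$ is the centre, and $y\in B^{\ell-i}(v)$.
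\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{definition}
A graph $G'$ is \emph{$\delta$-correlated} with $G$ if $|\R(G)\cap\R(G')|\geq\lambda^{2-\delta}n^2$. It is \emph{$k$-near} $G$ if $|\R(G)\mathbin\triangle\R(G')|\leq k\Delta^{\ell-1}$.
\end{definition}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $G$ be typical.
\begin{enumerate}[(a)]
\item For fixed $\delta\in(0,1)$, at most $\exp(O(H/\Lambda^{12}))$ typical graphs are $\delta$-correlated with $G$.
\item For $1\leq k\leq\Delta n/L^5$, at most $\exp(O(k\log n/L))$ typical graphs are $k$-near $G$. For $k=1$ the only one is $G$.
\end{enumerate}
\end{lemma}

Correlated graphs need not share most of their edges. Permuting the labels of half of the vertices changes about three quarters of the edges, but preserves about a quarter of the close pairs. So we describe $G'$ in two steps. We first give each vertex a few \emph{anchors}, which say where it sits in $G$. We then show that almost every edge of $G'$ joins vertices with nearby anchors.

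For (a), put $\theta=\lambda^{1-\delta}/4$. For $0\leq i\leq M$, say that $x$ is \emph{$i$-heavy for $b$} if $d'(x,b)\leq i$ and
\[
|B^\ell(x)\cap B'^{\ell-i}(b)|\geq\theta\,|B'^{\ell-i}(b)|.
\]
An edge of $G'$ is \emph{cheap} if some vertex is heavy for both of its ends, possibly with different values of $i$. The lemma follows from two claims.

\begin{claim}\label{cl:cheap}
Let $\beta=500\Lambda/M$. If $G'$ is typical and $\delta$-correlated with $G$, then all but at most $\beta\Delta n/2$ of its edges are cheap.
\end{claim}

\begin{claim}\label{cl:near}
Let $G'$ be typical and $k$-near $G$, where $1\leq k\leq\Delta n/L^5$. There is a set $W$ of $O(L^2k/\Delta)$ vertices, and for each $w\in W$ a set $\Psi(w)$ of at most $5tL$ vertices, such that all but $O(k/L)$ pairs in $E\mathbin\triangle E'$ have the form $bw$ with $w\in W$ and $b\in B^{5a}(\Psi(w))$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
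(a) Let $G'$ be typical and $\delta$-correlated with $G$. Apply Lemma~\ref{lem:anchors} to $Y=B'^{\ell-i}(b)$ for each $i\leq M$. We obtain a set of anchors $\Phi(b)\subseteq B'^M(b)$ such that every heavy vertex for $b$ lies in $B^{4a}(\Phi(b))$. By \eqref{eq:lambda},
\[
|\Phi(b)|\leq3t(M+1)/\theta\leq\Delta^{1-\delta/2}.
\]
If $bw$ is cheap, then $\Phi(b)$ and $\Phi(w)$ are within distance $8a$ in $G$. For each $b$, the list of vertices $w$ with this property is determined by $G$ and $\Phi$. It has at most $\Delta\cdot1.2\Delta^{8a}\cdot1.2\Delta^M<\Delta^{9a}$ entries, because a vertex is an anchor of at most $1.2\Delta^M$ vertices.

We can therefore specify $G'$ by giving $\Phi$, then the cheap edges from these lists, and then the other edges. By Claim~\ref{cl:cheap}, the number of possibilities is at most
\[
(n+1)^{n\Delta^{1-\delta/2}}\cdot(\Delta^{9a})^{1.1\Delta n}\cdot n^{\beta\Delta n}=\exp(O(H/\Lambda^{12})).
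\]

(b) Let $s=O(L^2k/\Delta)$ be the bound on $|W|$ in Claim~\ref{cl:near}. We specify $W$ and $\Psi$, then at most $3\Delta$ changed pairs at each $w\in W$, and then the exceptional pairs. As $|B^{5a}(\Psi(w))|<\Delta^{6a}$, the number of possibilities is at most
\[
(n+1)^{s(5tL+1)}\cdot(\Delta^{6a})^{3\Delta s}\cdot n^{O(k/L)}=\exp(O(k\log n/L)).
\]
For $k=1$ both $s$ and the bound $O(k/L)$ are less than $1$, so $E'=E$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cheap}]
Let $A_0$ be the adjacency matrix of the cheap edges. We bound its norm from below by counting common close pairs, and from above by (T3).

Call a walk $w_0\dots w_i$ of $G'$ with $i\leq M$ \emph{light} if $w_0$ is not $i$-heavy for $w_i$. Call it \emph{minimal} if in addition no proper prefix is light. A minimal walk of length $i$ extends to at least $0.8\Delta^{M-i}$ walks of length $M$, and different minimal walks have different extensions. By (T3), $G'$ has at most $n\|A'\|^M\leq1.1n\Delta^M$ walks of length $M$. So the sum of $\Delta^{-i}$ over all minimal walks is at most $1.4n$.

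Let $(x,y)\in\R(G)\cap\R(G')$ with $d'(x,y)\geq M$, and take a shortest path from $x$ to $y$ in $G'$. If it starts with a minimal walk $w_0\dots w_i$, then $y$ lies in $B^\ell(x)\cap B'^{\ell-i}(w_i)$, which has at most $1.2\theta\Delta^{\ell-i}$ elements. Otherwise $x$ is heavy for its first $M+1$ vertices, so its first $M$ edges are cheap. Therefore
\[
4\theta n\Delta^\ell\leq|\R(G)\cap\R(G')|\leq1.2n\Delta^M+1.7\theta n\Delta^\ell+1.2n\|A_0\|^M\Delta^{\ell-M}.
\]
It follows that
\begin{equation}\label{eq:norm}
(\|A_0\|/\Delta)^M\geq\tfrac43\theta\geq\Delta^{-2}.
\end{equation}

Suppose that more than $\beta\Delta n/2$ edges are not cheap. Take a unit vector $f\geq0$ with $f^TA_0f=\|A_0\|$, and write $f=\rho\mathbf 1/\sqrt n+g$ with $g\perp\mathbf 1$. By (T3),
\[
f^TA_0f\leq f^TA'f\leq(1-\|g\|^2)\Delta+O(\sqrt\Delta).
\]
If $\|g\|^2\geq\beta/100$, this gives $\|A_0\|\leq(1-\beta/200)\Delta$. Otherwise $\rho\geq0.99$, and at most $\beta n/20$ vertices have $f(v)<1/(2\sqrt n)$. At least $0.4\beta\Delta n$ non-cheap edges avoid these vertices, so $f^TA'f-f^TA_0f\geq0.2\beta\Delta$. Again $\|A_0\|\leq(1-\beta/200)\Delta$. In both cases $(\|A_0\|/\Delta)^M\leq e^{-2.5\Lambda}$, contradicting \eqref{eq:norm}.
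\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:near}]
Let $\mathcal D=\R(G)\mathbin\triangle\R(G')$, and call the edges of $E'\setminus E$ \emph{new}. The hypotheses are symmetric in $G$ and $G'$, so each step below also holds with the two graphs exchanged.

\medskip\noindent\emph{Step 1: faulty pairs.}
Let $d'(x,b)=i$ with $1\leq i\leq L+1$. Call $(x,b)$ \emph{faulty} if $x$ is close in $G$ to less than $99\%$ of $B'^{\ell-i}(b)$. In this case, Lemma~\ref{lem:witness} applied to $G'$ gives at least $\Delta^{\ell-i}/200$ vertices $y$ such that
\begin{equation}\label{eq:private}
(x,y)\in\mathcal D,\text{ and every shortest path from $x$ to $y$ in $G'$ is at $b$ after $i$ steps.}
\end{equation}
For a given $i$, the pair $(x,y)$ determines $b$. So there are at most $200k\Delta^{i-1}$ faulty pairs at distance $i$.

\medskip\noindent\emph{Step 2: there are $O(k)$ new edges.}
Call $b$ \emph{regular} if $(x,b)$ is not faulty for at least $0.8\Delta$ of its neighbours $x$ in $G'$. By Step~1, all but $O(k/\Delta)$ vertices are regular. For regular $b$, apply Lemma~\ref{lem:centre} with $i=1$ to $t$ of these neighbours and to $Y=B'^{\ell-1}(b)$. We get a vertex $\phi(b)$ such that $95\%$ of $Y$ lies in $B^{\ell-1}(\phi(b))$. If $xb\in E'$ and $(x,b)$ is not faulty, then $x$ is close to at least $0.94|Y|$ vertices of that ball. So $d(x,\phi(b))\leq1$ by Lemma~\ref{lem:witness}.

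Two regular vertices with the same image would have at least $0.5\Delta-1$ common neighbours in $G'$, contradicting (T2). Put $\phi(b)=b$ when $b$ is not regular. Then $\phi$ is injective on $S=\{b:\phi(b)\neq b\}$.

All but $O(k)$ edges $xb$ of $G'$ have regular ends and are faulty in neither direction. Such an edge satisfies $d(x,\phi(b))\leq1$ and $d(b,\phi(x))\leq1$. One of these distances is zero for at most $|S|$ edges. Hence at least $0.9\Delta|S|-2|S|-O(k)$ pairs are counted in (T5), and so $|S|=O(k/\Delta)$. Every such edge with no end in $S$ belongs to $E$. Thus $|E'\setminus E|=O(k)$.

\medskip
Step~2 only bounds the number of graphs by $n^{O(k)}$. To gain the factor $L$, we use paths that cross a new edge at any of $L$ positions.

\medskip\noindent\emph{Step 3: the set $W$.}
For $1\leq i\leq L+1$, let $X_i(b)$ be the set of $x\in N^i(b)\cap N'^i(b)$ such that $(x,b)$ is not faulty and some path of length $i$ in $E\cap E'$ joins $x$ to $b$. By Steps~1 and~2 and (T1), only $O(Lk\Delta^{i-1})$ pairs at distance $i$ in $G'$ are faulty or have a shortest path through a new edge. If $|X_i(b)|<\Delta^i/2$, then $b$ lies in at least
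\[
0.8\Delta^i-\Delta^i/2-|B^{i-1}(b)|\geq\Delta^i/4
\]
of these pairs. Let $W$ consist of the vertices for which this happens for some $i$, together with those obtained in the same way after exchanging $G$ and $G'$. Then $|W|=O(L^2k/\Delta)$.

Let $b\notin W$ and $1\leq i\leq L+1$. By Lemma~\ref{lem:tree}(c), we can greedily choose $t$ vertices of $X_i(b)$ at pairwise distance at least $2i-1$ in $G$. Their unique centre is $b$. So Lemma~\ref{lem:centre} gives
\begin{equation}\label{eq:match}
|B'^{\ell-i}(b)\cap B^{\ell-i}(b)|\geq0.95\,|B'^{\ell-i}(b)|.
\end{equation}

\medskip\noindent\emph{Step 4: costly edges.}
Let $bw$ be a new edge with $b\notin W$, and let $1\leq i\leq L$. Let $X_i(b,w)$ be the set of $x\in X_i(b)$ at distance more than $3M$ from $w$ in both $G-b$ and $G'-b$. By Lemma~\ref{lem:tree}(c), it has at least $\Delta^i/3$ elements. Each of them satisfies $d(x,w)\geq i+2$ and $d'(x,w)=i+1$, and every shortest path from $x$ to $w$ in $G'$ ends with the edge $bw$.

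Call $(b,w)$ \emph{costly} if $(x,w)$ is faulty for every $1\leq i\leq L$ and every $x\in X_i(b,w)$. Applying \eqref{eq:private} to these pairs, a costly pair produces at least $L\Delta^{\ell-1}/600$ triples $(i,x,y)$ with $(x,y)\in\mathcal D$. For each triple, all shortest paths from $x$ to $y$ in $G'$ go from $b$ to $w$ at step $i+1$, and one of them uses no new edge earlier. These two facts determine $i$, $b$ and $w$ from $(x,y)$. So there are at most $600k/L$ costly pairs.

Suppose that $(b,w)$ is not costly. Then some $x\in X_i(b,w)$ is close to $99\%$ of $B'^{\ell-i-1}(w)$. As $d(x,w)\geq i+2$, Lemma~\ref{lem:witness} and \eqref{eq:match} force $w\in W$.

For each $w\in W$ and $1\leq i\leq L$, apply Lemma~\ref{lem:anchors} to the set of all vertices that are close to $99\%$ of $B'^{\ell-i-1}(w)$. Let $\Psi(w)$ consist of $w$ and the resulting anchors, so that $|\Psi(w)|\leq5tL$. The vertex $x$ above lies in $B^{4a}(\Psi(w))$ and $d(b,x)\leq L$. Hence $b\in B^{5a}(\Psi(w))$.

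\medskip\noindent\emph{Step 5: conclusion.}
By Step~4, all but $O(k/L)$ new edges with an end outside $W$ have the required form. By (T3), the number of edges of $G'$ inside $W$ is at most $p|W|^2+C_0\sqrt\Delta\,|W|$, which is $O(k/L)$ because $k\leq\Delta n/L^5$. An edge of $E\setminus E'$ with an end $w\in W$ has the required form, since $w\in\Psi(w)$. Finally, Step~4 with the graphs exchanged shows that $O(k/L)$ edges of $E\setminus E'$ avoid $W$.
\end{proof}

We can now prove the theorem. By (T1), there are at most $e^{(1+o(1))H}$ typical graphs, and each has probability at most $e^{-(1-o(1))H}$ under $G(n,p)$.

Fix a typical $G$ and let $q=\Theta(q^*)$. Let $\mathcal A$ be the event that at least $(1-2\eta)\lambda q$ sampled pairs are close. It holds w.h.p.\ by Chernoff's bound. Given which of the sampled pairs are close, those pairs are independent and uniform in $\R(G)$. So if $G'$ is not $\delta$-correlated with $G$, then
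\begin{equation}\label{eq:uncorrelated}
\Pr(\mathcal A\text{ holds and $G'$ agrees with the sample})\leq(2\lambda^{1-\delta})^{(1-2\eta)\lambda q}=e^{-(1-\delta-o(1))qh}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may take $q=\lceil(1+\varepsilon)q^*\rceil$ and, by Lemma~\ref{lem:typical}, fix a typical $G$. Put $\delta=\varepsilon/3$. Since $(1-\delta)qh\geq(1+\varepsilon/3)H$, a union bound with \eqref{eq:uncorrelated} shows that w.h.p.\ every typical graph that agrees with the sample is $\delta$-correlated with $G$.

If $G'$ is not $k$-near $G$, then it agrees with the sample with probability at most
\begin{equation}\label{eq:far}
\exp\Big(-\frac{q^*k\Delta^{\ell-1}}{n^2}\Big)=\exp\Big(-\frac{k\log n}{2\log(1/\lambda)}\Big)\leq\exp\Big(-\frac{k\log n}{4\Lambda}\Big).
\end{equation}
Let $k_0=\lfloor\Delta n/L^5\rfloor$. For $k=k_0$ this bound is $\exp(-\Omega(H/\Lambda^{11}))$. By Lemma~\ref{lem:main}(a), w.h.p.\ every typical graph that agrees with the sample is therefore $k_0$-near $G$.

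Any typical $k_0$-near graph other than $G$ is $(k+1)$-near but not $k$-near, for some integer $1\leq k<k_0$. By Lemma~\ref{lem:main}(b) and \eqref{eq:far}, the probability that one of them agrees with the sample is at most
\[
\sum_{k\geq1}\exp\Big(O\Big(\frac{k\log n}{\Lambda^2}\Big)-\frac{k\log n}{4\Lambda}\Big)=o(1).\qedhere
\]
\end{proof}

For the lower bound we measure the information in one answer. Put $\sigma(j)=\Delta^j/n$ for $1\leq j\leq\ell$, put $\sigma(\ell+1)=1-2\lambda$, and put $\sigma(j)=n^{-2}$ for every other possible distance, including $\infty$. The \emph{cost} of an answer $j$ is $\log(1/\sigma(j))\in[0,2\log n]$. Since $\sum_j\sigma(j)\leq1$, at most $e^K$ sequences of $q$ answers have total cost at most $K$.

\begin{lemma}\label{lem:cost}
Assume \eqref{eq:window}. The average cost over all pairs of distinct vertices of $G\sim G(n,p)$ is at most $(1+o(1))h$, both w.h.p.\ and in expectation.
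\end{lemma}

\begin{proof}
In a typical graph, pairs at distance $\ell$ contribute at most $(1+o(1))h$. Pairs at distance less than $\ell$ or equal to $\ell+1$ contribute $O(\lambda)=o(h)$.

For fixed $u$ and $v$, reveal $B^\ell(u)$ by breadth-first search. If $|N^\ell(u)|\geq0.8\Delta^\ell$, then $d(u,v)>\ell+1$ with probability at most $e^{-0.8\lambda\Delta}\leq\Delta^{-3}$. So larger distances and atypical graphs contribute $O(\Delta^{-3}\log n)=o(h)$ in expectation. Markov's inequality gives the statement w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may take $q=\lfloor(1-\varepsilon)q^*\rfloor$. Given the pairs and their answers, draw $G'$ from the conditional distribution of $G$, independently of $G$. Then $G'$ agrees with the sample and has law $G(n,p)$, so both graphs are typical w.h.p. We first show that they share few edges.

By Lemma~\ref{lem:cost} and Chebyshev's inequality given $G$, the total cost of the answers is w.h.p.\ at most some $K=qh+o(H)$. Given the pairs, the answer sequences of cost at most $K$ and probability less than $e^{-K}/n$ have total probability at most $1/n$. So w.h.p.\ the observed sequence has probability at least $e^{-K}/n$. In that case each typical graph has conditional probability at most $e^{-H+qh+o(H)}$.

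Fix $\delta\in(0,1/4)$. If $G$ is typical, the number of typical graphs sharing at least $\delta\Delta n$ edges with it is at most
\[
2^{\Delta n}\,n^{(1/2+\eta-\delta)\Delta n}=e^{(1-2\delta+o(1))H}.
\]
By Lemma~\ref{lem:main}(a), \eqref{eq:uncorrelated} and Markov's inequality, w.h.p.\ at most
\[
e^{o(H)}+e^{(1-2\delta)H-(1-\delta)qh+o(H)}
\]
of them agree with the sample. Their total conditional probability is then at most $e^{-\varepsilon H+o(H)}+e^{-\delta H+o(H)}=o(1)$. As $\delta$ is arbitrary and $|E|$ is binomial with mean $\Delta n/2$, we get $\Ex|E\cap E'|=o(\Delta n)$.

Let $\pi_e$ be the conditional probability that the pair $e$ is an edge, so that $\Ex\sum_e\pi_e^2=\Ex|E\cap E'|$. If an algorithm outputs a set $\hat E$ of at most $\Delta n$ pairs, the Cauchy--Schwarz inequality gives
\[
\Ex|\hat E\cap E|=\Ex\sum_{e\in\hat E}\pi_e\leq\Big(\Delta n\cdot\Ex\sum_e\pi_e^2\Big)^{1/2}=o(\Delta n).\qedhere
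\]
\end{proof}

\section{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:nonadaptive}]
The upper bound is Theorem~\ref{thm:main}(i). For the lower bound, condition on the randomness of the algorithm, so that it asks a fixed list of at most $(1-\varepsilon)q^*$ queries. By symmetry and Lemma~\ref{lem:cost}, the expected total cost is at most $(1-\varepsilon+o(1))H$. So the cost is at most $(1-\varepsilon/2)H$ with probability at least $\varepsilon/2$. On such answers the algorithm has at most $e^{(1-\varepsilon/2)H}$ possible outputs, and $G$ is one of them with probability $o(1)$. Hence the algorithm fails with probability at least $\varepsilon/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:certify}]
Run the algorithm of Theorem~\ref{thm:main}(i), with $\varepsilon$ tending to $0$ slowly, and query the $O(\Delta n)=o(q^*)$ edges of its output $\hat G$. Suppose that they are all present. As in \cite{KMZ}, a sampled pair $(x,y)$ with $d_{\hat G}(x,b)+1+d_{\hat G}(w,y)<d(x,y)$ then proves that $bw\notin E$. Accept $\hat G$ if all its non-edges are proved in this way. In every other case, query all pairs. The output is always correct.

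W.h.p.\ $\hat G=G$ and $G$ is typical. Fix a typical $G$, a non-edge $bw$ and $1\leq i\leq L$. By Lemma~\ref{lem:tree}(c), at least $\Delta^i/2$ vertices $x\in N^i(b)$ have $d(x,w)\geq i+2$. By Lemma~\ref{lem:witness}, for each of them at least $\Delta^{\ell-i-1}/2$ vertices $y\in B^{\ell-i-1}(w)$ are not close to $x$. So at least $L\Delta^{\ell-1}/4$ pairs would prove that $bw\notin E$. As in \eqref{eq:far}, none of them is sampled with probability at most $\exp(-L\log n/(16\Lambda))=o(n^{-2})$. Thus $\hat G$ is accepted w.h.p.

For the last assertion, take the largest $\ell$ with $\lambda\leq(\log\Delta)^{-1/2}$. Then \eqref{eq:lambda} holds and $h\geq\sqrt{\log\Delta}/\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compress}]
Draw $G'$ from the conditional distribution of $G$ given $f(G)$, independently of $G$. W.h.p.\ the observed value of $f$ has probability at least $e^{-(1-\varepsilon)H}/n$, so each typical graph has conditional probability at most $e^{-\varepsilon H+o(H)}$. By Lemma~\ref{lem:main}(a), w.h.p.\ $G'$ is not $\frac12$-correlated with $G$. Together with (T1) and Lemma~\ref{lem:typical}, this gives $\Ex|\R(G)\cap\R(G')|=o(\lambda n^2)$. Now apply the Cauchy--Schwarz inequality as in the proof of Theorem~\ref{thm:main}(ii), with close pairs in place of edges.
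\end{proof}

\end{document}
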